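# A SHORT CONVERGENCE PROOF FOR THE EULER DISCRETIZATION OF CONTROL-STATE CONSTRAINED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Gerdts and Kunkel on the Euler discretization of optimal control problems with mixed control-state constraints. Suppose that the control, the constraint multiplier and the derivatives of the state and the adjoint have bounded variation. Suppose also that the Jacobians of the discrete optimality system have uniformly bounded inverses near the sampled solution. Then the discrete system has solutions that converge with order $1/p$ in $L^p$, for $1\le p<\infty$. These solutions are reached along a path that avoids the kinks of the Fischer-Burmeister function, so the classical inverse function theorem suffices.

*Mathematics Subject Classification.* Primary: 49M25; Secondary: 49J15, 65H20.

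*Key words and phrases.* Optimal control, Euler discretization, mixed constraints, bounded variation, continuation.

## 1. Introduction.

An optimal control problem is commonly solved by replacing it with a nonlinear program on a time grid. To justify this, one has to find a solution of the discrete optimality system near the continuous solution and estimate the distance between them.

For Euler's method and mixed control-state constraints, Malanowski et al. [14] obtain first order convergence under hypotheses that include continuity of the optimal control. Dontchev et al. [5] also admit state constraints and work with Lipschitz controls. Bonnans and Festa [3] treat first order state constraints by a homotopy of discrete problems. Berry et al. [1] derive existence and error bounds for abstract nonsmooth discretizations from metric regularity.

Gerdts and Kunkel [8] assume bounded variation in place of continuity. They write the discrete optimality conditions as a nonsmooth equation $F_h(z)=0$. Their main result, [8, Theorem 4.6], gives convergence of order $1/p$ if the generalized Jacobians of $F_h$ have uniformly bounded inverses near the sampled solution. The proof follows the scheme of Stetter [16] and has three parts:

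- a list of approximation estimates, followed by a separate consistency computation for each equation;
- a stability inequality, obtained from the mean value theorem for generalized gradients;
- an existence theorem for stable discretizations, quoted from Lempio [12].

We know of no other proof of this theorem.

The aim of this note is to prove it by two elementary arguments. The first is a single variation estimate that bounds both the residual and the interpolation error. The second rests on the observation that *at every kink of $F_h$, some entry of $F_h$ is zero*. Hence, if $F_h(z^0)$ has no zero entry, the path defined by $F_h(z)=(1-s)F_h(z^0)$ meets no kink for $s<1$. The classical inverse function theorem continues this path up to a solution, and its length bounds the error. The proof needs no nonsmooth calculus, stability inequality or abstract existence theorem, and it uses the bound on the inverses only for ordinary Jacobians.

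Several ingredients are known. Estimating the error on a grid interval by the variation on that interval is taken from [8]. Lifting a segment goes back to Hadamard [9], and for smooth maps our Lemma 4.4 is a standard fact about the continuous Newton method, compare Neuberger [15]. Homotopies that are smooth before their endpoint are familiar for complementarity problems, see [2, 10, 11]. The vanishing of the Fischer-Burmeister function at its kink is also what makes its square differentiable, see [6]. Our contribution is to combine these ideas into a direct proof of the convergence theorem.

We consider the following problem on a bounded interval $T=[t_0,t_f]$.

**Problem 1.** Minimize $J(x(t_0),x(t_f))$ over $x\in W^{1,\infty}(T,\mathbb R^{n_x})$ and $u\in L^\infty(T,\mathbb R^{n_u})$ subject to
$$
x'(t)=f(t,x(t),u(t)),\qquad c(t,x(t),u(t))\le 0\qquad\text{a.e. in }T,
$$
and $\psi(x(t_0),x(t_f))=0$.

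Here $c$ has $n_c$ components and $\psi$ has $n_\psi$ components. The functions $J,\psi$ are of class $C^2$. The functions $f,c$ and their derivatives in $(x,u)$ up to order two are continuous in $(t,x,u)$. We fix $1\le p<\infty$ and write $|\cdot|$ for the maximum norm and the induced matrix norm.

The Fischer-Burmeister function [7] is
$$
\varphi(a,b)=\sqrt{a^2+b^2}-a-b,
$$
and it acts on vectors entry by entry. It is Lipschitz continuous, and it is smooth except at $(0,0)$. It vanishes exactly when $a\ge0$, $b\ge 0$ and $ab=0$.

Sections 2 and 3 set up the continuous and the discrete optimality systems. Section 4 proves the convergence result, Theorem 4.5. It ends with two complements, on uniqueness and on the sufficient conditions of [8, Theorem 4.7], which the convergence proof does not use.

## 2. The continuous problem.

Put
$$
H(t,x,u,\lambda,\eta)=\lambda^\top f(t,x,u)+\eta^\top c(t,x,u),\qquad \gamma(x_0,x_f,\sigma)=J(x_0,x_f)+\sigma^\top\psi(x_0,x_f).
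$$
For a vector $q=(\dot x,\dot\lambda,x,u,\lambda,\eta)$ of independent variables, define
$$
g(t,q)=\begin{pmatrix}\dot x-f(t,x,u)\\ \dot\lambda+H_x'(t,x,u,\lambda,\eta)^\top\\ H_u'(t,x,u,\lambda,\eta)^\top\\ \varphi(-c(t,x,u),\eta)\end{pmatrix}.
$$
The function $g$ is continuous. On bounded sets it is Lipschitz in $q$, uniformly in $t$.

Let $z=(x,u,\lambda,\eta,\sigma)$ consist of Lipschitz functions $x,\lambda$, bounded measurable functions $u,\eta$, and a vector $\sigma\in\mathbb R^{n_\psi}$. We write
$$
q_z=(x',\lambda',x,u,\lambda,\eta),\qquad
\rho(z)=\begin{pmatrix}\psi(x(t_0),x(t_f))\\ \lambda(t_0)+\gamma'_{x_0}(x(t_0),x(t_f),\sigma)^\top\\ \lambda(t_f)-\gamma'_{x_f}(x(t_0),x(t_f),\sigma)^\top\end{pmatrix}.
$$
The optimality system of Problem 1 is
$$
g(t,q_z(t))=0\quad\text{a.e. in }T,\qquad \rho(z)=0. \tag{1}
$$
Under linear independence and controllability conditions, every weak local minimizer has multipliers that satisfy (1), see [13] and [8, Section 2]. Only the equations (1) will be used below.

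Errors are measured in the norm
$$
\|z\|=\max\{\|q_z\|_{L^p},|\sigma|\}.
$$
It is equivalent to the norm of $W^{1,p}\times L^p\times W^{1,p}\times L^p\times\mathbb R^{n_\psi}$ used in [8].

## 3. The discretized problem.

Consider a sequence of grids $t_0<t_1<\dots<t_N=t_f$ with steps $h_i=t_{i+1}-t_i$ and $h=\max_i h_i\to0$. Let $Z_h$ be the space of those $z$ for which $x,\lambda$ are continuous and piecewise affine and $u,\eta$ are constant on each $[t_i,t_{i+1})$. It carries the norm of Section 2.

**Problem 2.** Minimize $J(x(t_0),x(t_N))$ over such $x$ and $u$ subject to $\psi(x(t_0),x(t_N))=0$ and
$$
\frac{x(t_{i+1})-x(t_i)}{h_i}=f(t_i,x(t_i),u(t_i)),\qquad c(t_i,x(t_i),u(t_i))\le0,\qquad 0\le i<N.
$$

Denote the multipliers of the constraints at $t_i$ by $h_i\lambda(t_{i+1})$ and $h_i\eta(t_i)$. The Karush-Kuhn-Tucker conditions then take the form $F_h(z)=0$, where
$$
F_h(z)=\big(g(t_0,q_z^0),\dots,g(t_{N-1},q_z^{N-1}),\rho(z)\big),
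$$
$$
q_z^i=\Big(\frac{x(t_{i+1})-x(t_i)}{h_i},\ \frac{\lambda(t_{i+1})-\lambda(t_i)}{h_i},\ x(t_i),\ u(t_i),\ \lambda(t_{i+1}),\ \eta(t_i)\Big).
$$
The target space $Y_h$ of $F_h$ is normed by
$$
\|(y_0,\dots,y_{N-1},r)\|=\max\{\|y\|_p,|r|\},\qquad \|y\|_p=\Big(\sum_i h_i|y_i|^p\Big)^{1/p}.
$$
Both $Z_h$ and $Y_h$ have dimension $N(2n_x+n_u+n_c)+2n_x+n_\psi$.

Let $\Omega_h$ be the set of $z\in Z_h$ such that
$$
\big(c_k(t_i,x(t_i),u(t_i)),\ \eta_k(t_i)\big)\ne(0,0)\qquad\text{for all } 0\le i<N,\ 1\le k\le n_c .
$$
This set is open. It is dense, because it contains every $z$ for which all $\eta_k(t_i)$ are nonzero. The map $F_h$ is continuous on $Z_h$ and of class $C^1$ on $\Omega_h$. Since $\varphi(0,0)=0$,
$$
z\notin\Omega_h\quad\Longrightarrow\quad\text{some entry of }F_h(z)\text{ is zero.} \tag{2}
$$

## 4. Convergence analysis.

**Assumption 4.1.** The tuple $z_*=(x_*,u_*,\lambda_*,\eta_*,\sigma_*)$ solves (1), and $u_*,\eta_*,x_*',\lambda_*'$ are of bounded variation.

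This is the regularity required in [8, Theorems 4.5 and 4.6], where it is written $z_*\in\tilde Z_p$. It implies that $q_*:=q_{z_*}$ has finite total variation $V$ on $T$. Choose a compact box $Q$, that is, a product of compact intervals, containing $q_*(T)$. Let $L$ be a Lipschitz constant of $g(t,\cdot)$ on $Q$ that is valid for all $t\in T$.

The *sampled solution* $\bar z_h\in Z_h$ interpolates $x_*,\lambda_*$ at $t_0,\dots,t_N$ and $u_*,\eta_*$ at $t_0,\dots,t_{N-1}$. Its last component is $\sigma_*$.

**Assumption 4.2.** There are constants $K,\delta>0$ with the following property. For all sufficiently small $h$, the Jacobian $F_h'(z)$ is invertible and $\|F_h'(z)^{-1}\|\le K$ at every point $z\in\Omega_h$ of the ball
$$
U_h=\{z\in Z_h:\|z-\bar z_h\|<\delta\}.
$$

The hypothesis of [8, Theorems 4.5 and 4.6] implies Assumption 4.2. There, $F_h$ is split into components $F_{h,1},\dots,F_{h,M}$. The bound $\|W^{-1}\|\le K$ is required of every matrix $W$ whose $j$-th block of rows belongs to the generalized Jacobian $\partial F_{h,j}(z^j)$, for arbitrary $z^1,\dots,z^M\in U_h$. The choice $z^1=\dots=z^M=z\in\Omega_h$ gives $W=F_h'(z)$.

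**Theorem 4.3 (Consistency).** *Under Assumption 4.1,*
$$
\|F_h(\bar z_h)\|\le LVh^{1/p},\qquad \|\bar z_h-z_*\|\le Vh^{1/p}.
$$

*Proof.* Let $V_i$ be the variation of $q_*$ on $[t_i,t_{i+1}]$. Let $Q_i\subset Q$ be the smallest closed box containing the values of $q_*$ on that interval. The diameter of $Q_i$ is at most $V_i$.

Let $t_i<t<t_{i+1}$. Each coordinate of $q^i_{\bar z_h}$ and of $q_{\bar z_h}(t)$ is a value, a convex combination of two values, or the integral mean of the same coordinate of $q_*$ on $[t_i,t_{i+1}]$. Both vectors therefore lie in $Q_i$. So does the right limit $q_*(t_i+)$, and $g(t_i,q_*(t_i+))=0$ by (1) and the continuity of $g$. Hence
$$
|g(t_i,q^i_{\bar z_h})|\le LV_i,\qquad |q_{\bar z_h}(t)-q_*(t)|\le V_i .
$$
Both claims follow, since $\rho(\bar z_h)=\rho(z_*)=0$ and
$$
\Big(\sum_i h_iV_i^p\Big)^{1/p}\le h^{1/p}\sum_iV_i=h^{1/p}V. \qquad\square
$$

The next lemma turns a small residual into a nearby solution.

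**Lemma 4.4 (Continuation).** *Let $Z$ be a normed space of dimension $n$, let $\mathbb R^n$ carry any norm, and let $G:Z\to\mathbb R^n$ be continuous. Suppose that $G$ is of class $C^1$ on an open dense set $\Omega$, and that $G(z)$ has a zero entry whenever $z\notin\Omega$. Let $U$ be the open ball of radius $\delta$ about $\bar z$. Suppose that $G'$ is invertible on $\Omega\cap U$ and that*
$$
\|G'(z)^{-1}\|\le K\quad\text{for } z\in\Omega\cap U,\qquad K\|G(\bar z)\|<\delta .
$$
*Then $G$ has a zero $z$ with $\|z-\bar z\|\le K\|G(\bar z)\|$.*

*Proof.* By the inverse function theorem, $G$ maps open subsets of $\Omega\cap U$ onto open sets. Since $\Omega$ is dense, there are points $z^0$ arbitrarily close to $\bar z$ for which $y:=G(z^0)$ has no zero entry. Take one so close that $\|z^0-\bar z\|+K\|y\|<\delta$. The set
$$
S=\big\{(s,z)\in[0,1]\times Z:\ G(z)=(1-s)y,\ \ \|z-z^0\|\le sK\|y\|\big\}
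$$
is compact, contains $(0,z^0)$, and lies in $[0,1]\times U$. Choose $(s,z)\in S$ with $s$ maximal.

Suppose that $s<1$. Then $G(z)=(1-s)y$ has no zero entry, so $z\in\Omega\cap U$. For some $0<\varepsilon\le1-s$, the inverse function theorem gives a $C^1$ curve $\zeta:[s,s+\varepsilon]\to\Omega\cap U$ with
$$
\zeta(s)=z,\qquad G(\zeta(\tau))=(1-\tau)y .
$$
Its velocity $-G'(\zeta(\tau))^{-1}y$ has norm at most $K\|y\|$. Thus $(s+\varepsilon,\zeta(s+\varepsilon))\in S$, contrary to the choice of $s$.

So $s=1$, and $G$ has a zero in $U$ within distance $K\|G(z^0)\|$ of $z^0$. As $z^0\to\bar z$, a subsequence of these zeros converges to a zero with the stated bound. $\square$

We now obtain [8, Theorem 4.6], together with the estimate of [8, Remark 2] for the distance to $z_*$.

**Theorem 4.5 (Convergence).** *Let Assumptions 4.1 and 4.2 hold. For all sufficiently small $h$, the equation $F_h(z_h)=0$ has a solution $z_h\in U_h$ with*
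$$
\|z_h-\bar z_h\|\le KLV\,h^{1/p},\qquad \|z_h-z_*\|\le(1+KL)V\,h^{1/p}.
$$

*Proof.* Let $h$ be so small that Assumption 4.2 applies and $KLVh^{1/p}<\delta$. By (2) and Theorem 4.3, Lemma 4.4 applies with $G=F_h$, $\Omega=\Omega_h$ and $\bar z=\bar z_h$. This gives $z_h$ and the first estimate. The second follows from Theorem 4.3 and the triangle inequality. $\square$

This completes the convergence proof. We turn to the two complements.

The first is the stability inequality of [8, Theorem 4.5], which we record with the argument given there. That argument applies a mean value theorem for real-valued functions to each scalar equation. The intermediate point then depends on the grid index as well as on the component, so the hypothesis has to allow a separate point for each row. Accordingly, let $\mathcal W_h$ be the set of matrices each of whose rows is a generalized gradient of the corresponding scalar entry of $F_h$ at some point of $U_h$.

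**Corollary 4.6 (Stability).** *Let Assumption 4.1 hold. Suppose that, for all sufficiently small $h$, every $W\in\mathcal W_h$ is invertible with $\|W^{-1}\|\le K$. Then, for small $h$,*
$$
\|z-\tilde z\|\le K\|F_h(z)-F_h(\tilde z)\|\qquad\text{for all }z,\tilde z\in U_h,
$$
*and the solution in Theorem 4.5 is the only zero of $F_h$ in $U_h$.*

*Proof.* Lebourg's theorem [4, Theorem 2.3.7] states that a locally Lipschitz real function $\phi$ satisfies $\phi(z)-\phi(\tilde z)=\omega(z-\tilde z)$, where $\omega$ is a generalized gradient of $\phi$ at some point between $z$ and $\tilde z$. Applied to every entry of $F_h$, it gives $F_h(z)-F_h(\tilde z)=W(z-\tilde z)$ for some $W\in\mathcal W_h$. The inequality follows. Theorem 4.5 applies because $F_h'(z)\in\mathcal W_h$ for $z\in\Omega_h\cap U_h$. $\square$

The second complement is the criterion of [8, Theorem 4.7] for bounding the inverses. For $z\in Z_h$ put
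$$
\xi_i=(x(t_i),\lambda(t_i)),\qquad \xi_i^+=(x(t_i),\lambda(t_{i+1})),\qquad v_i=(u(t_i),\eta(t_i)).
$$
For $W\in\mathcal W_h$, the linear equation $Wz=(d,w,r)$ has the form
$$
\begin{aligned}
(\xi_{i+1}-\xi_i)/h_i+A_i\xi_i^++B_iv_i&=d_i,\\
C_i\xi_i^++D_iv_i&=w_i,\\
E_0\xi_0+E_f\xi_N+E_r\sigma&=r .
\end{aligned}\tag{3}
$$
The conditions below follow from conditions (i)–(v) of that theorem. The proof is a condensed version of the elimination and shooting argument in [8].

**Theorem 4.7.** *Let $W$ have the form (3) with all $D_i$ invertible. Put $\hat A_i=A_i-B_iD_i^{-1}C_i$ and $\alpha_i=h_i|\hat A_i|$. Suppose that, for some $\kappa\ge1$:*

1. *the numbers $|D_i^{-1}|$, $|B_i|$, $\|C\|_p$, $\|\hat A\|_p$ and $|E_f|$ are at most $\kappa$;*
2. *all $\alpha_i<1$, and $\prod_i(1-\alpha_i)\ge1/\kappa$;*
3. *the matrix $R=(E_0+E_f\Phi_N\ \ \ E_r)$ is invertible and $|R^{-1}|\le\kappa$, where $\Phi_N$ maps $\xi_0$ to $\xi_N$ under the recursion $\xi_{i+1}=\xi_i-h_i\hat A_i\xi_i^+$.*

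*Then $W$ is invertible, and $\|W^{-1}\|$ is bounded in terms of $\kappa$, $p$ and $T$ alone.*

*Proof.* Let $\|(d,w,r)\|\le1$. In this proof, "bounded" means bounded in terms of $\kappa,p,T$. Substituting $v_i=D_i^{-1}(w_i-C_i\xi_i^+)$ gives
$$
\xi_{i+1}=\xi_i-h_i\hat A_i\xi_i^++h_ie_i,\qquad e_i=d_i-B_iD_i^{-1}w_i . \tag{4}
$$
Here $\|e\|_p$ is bounded, and so is $\|e\|_1$ by Hölder's inequality. Since $|\xi_i^+|\le|\xi_i|+|\xi_{i+1}|$,
$$
(1-\alpha_i)|\xi_{i+1}|\le(1+\alpha_i)|\xi_i|+h_i|e_i| .
$$
The case $\xi_i=e_i=0$ shows that each step of (4) is uniquely solvable, so $\Phi_N$ is well defined. Iterating, and using $1+\alpha_i\le(1-\alpha_i)^{-1}$, we get
$$
\max_i|\xi_i|\le\kappa^2\big(|\xi_0|+\|e\|_1\big). \tag{5}
$$

Let $\tilde\xi$ solve (4) with $\tilde\xi_0=0$. It is bounded by (5). The last equation of (3) becomes $R(\xi_0,\sigma)=r-E_f\tilde\xi_N$, which has a unique solution, and this solution is bounded. Hence (3) is uniquely solvable, and $m=\max_i|\xi_i|$ is bounded by (5). Finally,
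$$
\|(x',\lambda')\|_{L^p}\le\|e\|_p+2\kappa m,\qquad \|v\|_p\le\kappa(1+2\kappa m). \qquad\square
$$

Thus Assumption 4.2 holds if, for small $h$, the Jacobians $F_h'(z)$ with $z\in\Omega_h\cap U_h$ satisfy these conditions with one $\kappa$ independent of $h$. If all matrices in $\mathcal W_h$ do so, Corollary 4.6 applies as well.

**Remark 1.** The proof of Theorem 4.5 places no restriction on the ratios of the step sizes. It also allows $\delta$ to depend on $h$, provided that $\delta>KLVh^{1/p}$.

**Remark 2.** As in [8], the $z_h$ are Karush-Kuhn-Tucker points of Problem 2, and their minimality is not asserted. We do not claim uniqueness under Assumption 4.2 alone. Like the hypothesis of [8], that assumption is restrictive, because a fixed $L^p$-ball allows larger and larger values of $u$ and $\eta$ on a single grid interval as $h\to0$. We make no claim that it holds for any particular problem with a discontinuous control.

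## 5. Conclusion.

Under bounded variation and a uniform bound on the inverse Jacobians, the convergence theorem of Gerdts and Kunkel follows from one variation estimate and one continuation argument. The nonsmoothness causes no difficulty, because the kinks lie where an entry of the residual vanishes and the continuation path stays off that set until its endpoint. It would be useful to have conditions on the continuous problem that give the bound on the inverses in the shrinking balls of Remark 1.
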